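\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\pih}{\widehat\pi}
\newcommand{\muh}{\widehat\mu}
\newcommand{\gh}{\widehat\gamma}
\newcommand{\bh}{\widehat\beta}
\newcommand{\thh}{\widehat\theta}
\newcommand{\Hel}{\mathrm H}

\begin{document}

\title{\bf Dynamic treatment effects: the quadratic communication cost of doubly robust inference in sparse models}
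\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doubly robust inference under misspecification requires the propensity and outcome analyses to inform each other. We determine how much information they must exchange. Suppose that, at each of a fixed number of exposures, either the propensity score is logistic or the outcome regression is linear, with $s$ nonzero coefficients out of $d$. The other function is unrestricted. We assume bounded data, overlap, a well-conditioned sub-Gaussian design, $d\ge s^2+2$, and $\log^5N\le s\ll\sqrt N/\log^3(Nd)$. Let baseline and follow-up data be held at two sites that exchange $B$ bits. Up to logarithmic factors, for $B$ between $s$ and $s^2$, the minimax error for a counterfactual mean is $\sqrt{s/N}\,B^{-1/4}$. Root-$N$ inference therefore needs about $s^2$ bits, although about $s$ bits suffice when all models are correct. The lower bound allows unlimited computation and interaction, and it also bounds the product of memory and passes of any streaming algorithm. Conversely, a polynomial-time estimator gives valid Wald intervals with about $s^2$ bits, even when every exposure has its own site. It needs no sparsity of the limits of misspecified fits, and it is efficient when all models are correct.
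\end{abstract}

\section{Introduction}

A doubly robust analysis is usually modular. One fits the treatment models, fits the outcome models, and combines the fits in a score. The parts of the analysis need to know each other only through a few fitted coefficients. This is convenient when the data are too large to store, or when different stages of care are recorded by different institutions.

When one model is wrong, standard high-dimensional fits still give a consistent estimator, but they no longer give valid intervals. \citet{ZJB} restore root-$N$ inference for dynamic treatments with nested loss functions. Their procedure is still modular, since its parts exchange sparse coefficient vectors. Its guarantee, however, assumes that the wrong fits also converge to sparse limits. We ask whether some better choice of losses, or some longer exchange between the parts, could remove that assumption while keeping the summaries as small as the correct model. The answer is no. In the regime described below, the summaries must be quadratically larger, up to logarithms, and this size is enough.

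\subsection{Estimation of dynamic effects from separated data}\label{sec:setup}

Fix the number $T\ge1$ of exposures. At time $t$ we record covariates $X_t\in\R^d$ and then a binary treatment $A_t$. The outcome $Y$ comes last. The vector $X_t$ may repeat earlier measurements, and no Markov property is assumed. Write $H_t=(X_1,\dots,X_t)$, $R_0=1$, and $R_t=A_1\cdots A_t$. We study the path $(1,\dots,1)$, so a record ends at its first $A_t=0$, and all its later variables are set to zero. We observe $N$ independent records with law $P$.

The propensity scores (PS) and outcome regressions (OR) are
\[
\pi_t=\P(A_t=1\mid H_t,R_{t-1}=1),\qquad \mu_t=\E(\mu_{t+1}\mid H_t,R_t=1),\qquad \mu_{T+1}=Y.
\]
The target is $\theta=\E\mu_1$. Under consistency and sequential ignorability, it equals $\E\{Y(1,\dots,1)\}$. A dynamic treatment effect is a difference of two such means.

\begin{assumption}[Regularity]\label{as:reg}
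For a constant $c_0>0$ and every $t$, on $\{R_{t-1}=1\}$ we have $c_0\le\pi_t\le1-c_0$ and $\|X_t\|_\infty\le1$, and the first coordinate of $X_t$ equals one. For all $v\in\R^d$,
\[
\E(v^\top X_t)^2\ge c_0\|v\|_2^2,\qquad \|v^\top X_t\|_{\psi_2}\le\|v\|_2/c_0,
\]
where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Also, $|Y|\le1$ and $\mathrm{Var}(Y\mid H_T,R_T=1)\ge c_0$.
\end{assumption}

Let $g$ be the logistic function. We call the PS model at time $t$ \emph{correct} if $\pi_t=g(X_t^\top\gamma_t)$ with $\|\gamma_t\|_0\le s$. We call the OR model correct if $\mu_t=X_t^\top\beta_t$ with $\|\beta_t\|_0\le s$.

\begin{assumption}[One correct model per exposure]\label{as:mis}
At each time, at least one of the two models is correct. The analyst does not know which.
\end{assumption}

Let $\cP(s)$ be the set of laws satisfying both assumptions. We consider three ways of holding the data.
\begin{enumerate}
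\item[(i)] \emph{Two sites.} A baseline site holds $(X_1,A_1)$ for all units. A follow-up site holds the complete records of the units with $A_1=1$.
\item[(ii)] \emph{Stagewise sites.} Site $t\le T$ holds $(H_t,A_t)$ for the units with $R_{t-1}=1$. Site $T+1$ holds $(H_T,Y)$ for those with $R_T=1$. Thus each provider sees the files of the patients who reach it. Pooling sites $2,\dots,T+1$ gives (i).
\item[(iii)] \emph{A stream.} The complete records are read in index order, in $r$ passes, and only $b$ bits are retained between consecutive records.
\end{enumerate}
A \emph{protocol} is a sequence of binary messages whose senders, receivers and lengths are fixed in advance. Sites know the indices of their units, may share random numbers, and have unlimited computing power. Any one site may report the estimate.

\subsection{Existing results}

The doubly robust score for dynamic treatments and its sequential robustness are developed in \citet{BR}, \citet{Luedtke} and \citet{RRB}. With high-dimensional covariates, \citet{Bodory} and \citet{BJZ} obtain inference when all models are correct. \citet{Tan} and \citet{SRR} allow a wrong model at a single exposure, and \citet{ZJB} allow one at each of two exposures. These results need the limit of each wrong fit to be sparse or approximately sparse.

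For a single exposure, that requirement was removed by \citet{AIW} and \citet{WS} when the correct model is known, and by \citet{LWW} when it is not. \citet{GYCF} and \citet{Gu} give related corrections for general function classes. These methods construct a weight or an adjustment for each observation, and place no limit on the size of that object. \citet{vdL} use a one-dimensional calibration, under an additional orthogonality condition. Structure-agnostic lower bounds \citep{BKW,Bonvini} show what cannot be achieved from nuisance error rates alone, but they do not cover procedures that use sparsity. \citet{MM} show that particular estimators need undersmoothed nuisance fits.

Distributed methods for sparse regression commonly send at least $d$ numbers per site \citep{Battey,JLY}. Communication and memory lower bounds are known for estimating or locating a sparse signal \citep{SD,BGMNW,DS}. The obstacle studied here is different, because it remains when accurate fits of all correct models are supplied free of charge. To our knowledge, the communication needed for inference under misspecification has not been determined, even for $T=1$.

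\subsection{The cost of misspecification}

We suppress logarithms in this subsection, and take $d\ge s^2+2$ and $s$ as in the abstract. In layout (i), the minimax error over $\cP(s)$ with $B$ bits is
\begin{equation}\label{eq:headline}
\sqrt{s/N}\;B^{-1/4},\qquad s\lesssim B\le s^2.
\end{equation}
In layouts (i) and (ii), $s^2$ bits are necessary and sufficient for root-$N$ inference. In layout (iii), $rb\gtrsim s^2$ is necessary. One pass with $s^2$ bits suffices if $d\lesssim N$ and accurate preliminary fits are given.

The following heuristic explains the exponent. With a correct PS model, the leading bias is $\zeta^\top(\gh-\gamma)$. The vector $\zeta$ has bounded Euclidean norm and describes the outcome misspecification. The error $\gh-\gamma$ has about $s$ entries of size $N^{-1/2}$, in unknown positions. If $\zeta$ is spread evenly over $p$ coordinates, ignoring it costs $s/\sqrt{Np}$. Correcting a random sample of $B$ coordinates costs a standard error of $\sqrt{p/(NB)}$. The two costs agree at $p=s\sqrt B$, which gives \eqref{eq:headline}.

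The lower bound shows that no protocol does better. Its main step is to construct sparse PS models that even the pooled data cannot tell apart from a dense perturbation in $s\sqrt B$ coordinates. We use moment matching, in the tradition of \citet{LNS} and \citet{CL}. The problem then reduces to testing the sign of a small correlation. For that we use an inequality of \citet{HLPS}, and extend it to many sites by the argument of \citet{Jayram} and \citet{BGMNW}.

\section{The sparsely corrected estimator}\label{sec:est}

Set
\[
L=\log(Nd),\qquad \lambda=\sqrt{L^3/N},\qquad \delta=\sqrt s\,\lambda.
\]
Training uses $O(L)$ disjoint batches of $\lfloor N/L^2\rfloor$ units. The symbol $\widehat\E$ denotes an average over a batch that has not been used before. The other $N'=N\{1-o(1)\}$ units form the evaluation sample. The step size $\eta$ and the constants $C_0,C_1,C_2$ depend only on $(T,c_0)$, and are chosen in the proofs. We describe the estimator in layout (ii).

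We start with preliminary fits by iterative hard thresholding \citep[see][]{JTK}. Given a weight $\omega$, a response $Z$ and a link $\ell$, the routine $\mathrm{Fit}_t(\omega,Z,\ell)$ starts at $v=0$ and repeats the following $\lceil C_0L\rceil$ times. It forms
\[
v+\eta\,\widehat\E\big[\omega\{Z-\ell(X_t^\top v)\}X_t\big],
\]
keeps the $\lceil C_0s\rceil$ entries of largest magnitude, and projects onto the Euclidean ball of radius $C_0$.

Let $\bar g$ agree with $g$ where $c_0/2\le g\le1-c_0/2$, and follow its tangent lines elsewhere. Site $t$ computes $\gh_t=\mathrm{Fit}_t(R_{t-1},A_t,\bar g)$. Let $\pih_t$ be $\bar g(X_t^\top\gh_t)$ clipped to $[c_0/2,1]$, and let $\dot\pi_t=\bar g'(X_t^\top\gh_t)$.

The outcome fits run backward from $\muh_{T+1}=\psi_{T+1}=Y$. At time $t$, each site $j>t$ proposes the candidate
\begin{equation}\label{eq:cand}
\mathrm{Fit}_t(\omega_{tj},\muh_j,\mathrm{identity}),\qquad \omega_{tj}=R_{j-1}\prod_{t<l<j}\pih_l^{-1}.
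\end{equation}
Among these, $\bh_t$ minimizes $\widehat\E[R_t\{(X_t^\top v)^2-2\psi_{t+1}X_t^\top v\}]$, computed on one common batch. Let $\muh_t$ be $X_t^\top\bh_t$ clipped to $[-2,2]$, and put
\[
\psi_t=\muh_t+A_t(\psi_{t+1}-\muh_t)/\pih_t.
\]
Thus $\psi_1$ is the usual doubly robust score. We add two correction terms for each exposure:
\begin{equation}\label{eq:score}
\varphi=\psi_1+\sum_{t=1}^T\Big\{R_t(\psi_{t+1}-\muh_t)X_t^\top a_t+(A_t-\pih_t)X_t^\top c_t\Big\}.
\end{equation}

To choose $a_t,c_t\in\R^d$, define $W_0=1$ and $W_t=W_{t-1}A_t/\pih_t+R_tX_t^\top a_t$. With all fitted quantities held fixed, let
\begin{align*}
\Gamma_t&=\E(R_tX_tX_t^\top),& \xi_t&=\E\{W_{t-1}(1-A_t/\pih_t)X_t\},\\
\Omega_t&=\E(R_t\dot\pi_t\pih_t^{-1}X_tX_t^\top),& \zeta_t&=\E\{W_{t-1}A_t\dot\pi_t\pih_t^{-2}(\muh_t-\psi_{t+1})X_t\}.
\end{align*}
The equations $\Gamma_ta_t=\xi_t$ and $\Omega_tc_t=\zeta_t$ play the role of the moment conditions of \citet{ZJB}. Their solutions can be dense, so we solve them only to accuracy $k^{-1/2}$ in the maximum norm. The integer $k$ controls the communication.

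Let $\cS_\tau$ denote coordinatewise soft thresholding at level $\tau$, and set $\epsilon=C_1k^{-1/2}$. Suppose that $\xi=\sum_j\E(f_jX_t)$, where site $j$ can evaluate $f_jX_t$. Suppose also that $\Gamma=\E(\omega X_tX_t^\top)$, where one site can evaluate the integrand. The routine $\mathrm{Solve}(\Gamma,\xi)$ runs at that site and computes
\begin{align}
z_0&=\cS_{6(T+1)\epsilon}\Big[\sum_j\cS_{2\epsilon}\{\widehat\E(f_jX_t)\}\Big],\label{eq:z0}\\
z_{l+1}&=\cS_{2\epsilon\|z_l\|_2}\big\{z_l-\eta\,\widehat\E(\omega X_tX_t^\top z_l)\big\}.\label{eq:zl}
\end{align}
It stops at the first $l_*$ with $\|z_{l_*}\|_2\le1/N$ and forms $\widetilde a=\eta\sum_{l<l_*}z_l$. This is a thresholded Neumann series for $\Gamma^{-1}\xi$. The routine returns $\widetilde a$ if $\|\widetilde a\|_2>C_2\delta$, and zero otherwise. The last rule switches off a correction whenever the model that it would repair is already correct.

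\begin{algorithm}[The sparsely corrected estimator]\label{alg}\leavevmode
\begin{enumerate}
\item Compute and broadcast the preliminary fits $\gh_t$ and $\bh_t$.
\item For $t=1,\dots,T$, site $t$ broadcasts $a_t=\mathrm{Solve}(\Gamma_t,\xi_t)$, and site $t+1$ broadcasts $c_t=\mathrm{Solve}(\Omega_t,\zeta_t)$.
\item Report the mean $\thh$ of $\varphi$ over the evaluation sample, and its sample variance $\widehat\sigma^2$ over the first $\lceil L\rceil$ evaluation units.
\end{enumerate}
\end{algorithm}

\begin{remark}[Who computes what]\label{rem:local}
We have
\[
R_t\psi_{t+1}=\sum_{j=t+1}^{T}\omega_{tj}(1-A_j/\pih_j)\muh_j+\omega_{t,T+1}Y.
\]
Site $j$ can evaluate the $j$th term, and it knows $H_t$. Hence the selection criterion, the integrand of $\zeta_t$, and $\varphi$ are sums of terms that are each available at one site. Only the variance estimate shares terms for individual units.
\end{remark}

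\section{Estimation and inference under a budget}\label{sec:main}

The lower bound covers more than layouts (i)--(iii). Allow any number of sites. Which site holds which variables of a unit may depend on the unit's index and treatments, but each record with $A_1=0$ must be at a single site. For each site that holds such a record, count the bits it sends or receives, and add the number of units for which it holds data recorded after $A_1$. The \emph{load} of a protocol is the largest possible value of this count. In layouts (i) and (ii), it is at most the total communication.

\begin{theorem}[Lower bound]\label{thm:lower}
There are constants $c,N_0>0$, depending only on $T$, with the following property. Let $c_0\le c$, $N\ge N_0$, $\log^5N\le s\le\sqrt N$, $d\ge s^2+2$, and $1\le B\le s^2$. Every protocol with load at most $B$ satisfies
\[
\sup_{P\in\cP(s)}\P\left(|\thh-\theta|\ge\frac{c}{\log^2N}\sqrt{\frac sN}\,B^{-1/4}\right)\ge\frac13.
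\]
This remains true if all models except the first OR model are correct, $\|\gamma_1\|_2\le\sqrt{s/N}$, and the coefficients at times $t\ge2$ are known.
\end{theorem}

Uniform root-$N$ consistency therefore requires $B\gtrsim s^2/\log^8N$. Applied to midpoints, the theorem gives the same requirement for uniformly valid 95\% intervals of length $O_p(N^{-1/2})$. By its last sentence, zero is already an accurate fit of $\gamma_1$ in the hard family. So the bound holds even when accurate preliminary fits are supplied.

\begin{remark}[Consequences for nested fits and federated data]
In the estimator of \citet{ZJB}, the first PS fit uses only $(X_1,A_1)$, and the other three losses vanish unless $A_1=1$. The estimator is thus a two-site protocol that exchanges its two first-exposure coefficient vectors and a partial sum. The same holds for any redesign of the losses with this access to the data. By Theorem~\ref{thm:lower}, no such redesign is uniformly root-$N$ consistent on $\cP(s)$ unless its first-exposure fits take at least order $s^2/\log^8N$ bits to describe.

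The theorem also applies when complete records are divided by index among hospitals of size at most $n_0$. If each hospital exchanges at most $B_0$ bits, then root-$N$ inference requires $B_0+n_0\gtrsim s^2/\log^8N$.
\end{remark}

For the upper bounds, $s$ and $d$ may grow with $N$, subject to the following condition. All statements hold for large $N$, uniformly over $\cP(s)$.

\begin{assumption}[Sparsity]\label{as:growth}
$sL^3=o(\sqrt N)$.
\end{assumption}

\begin{theorem}[Inference with stagewise sites]\label{thm:upper}
Let Assumptions \ref{as:reg}--\ref{as:growth} hold, and let $1\le k\le N/L^3$. Algorithm~\ref{alg} runs in polynomial time and exchanges $O(sL+kL^2)$ bits in layout (ii).
\begin{enumerate}
\item[(a)] With probability at least $1-1/N$ over the training data, $|\E\varphi-\theta|\le CsL^{3/2}/\sqrt{Nk}$.
\item[(b)] If $k/(s^2L^3)\to\infty$, then $\sqrt N(\thh-\theta)/\widehat\sigma\to\mathcal N(0,1)$ in distribution, and $\widehat\sigma=O_p(1)$.
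\item[(c)] If all $2T$ models are correct, then the conclusion of (b) holds for every $k$, and $\thh$ is asymptotically linear with the nonparametric efficient influence function. This stays true if Step 2 is omitted and $a_t=c_t=0$, in which case $O(sL+L^2)$ bits are used.
\end{enumerate}
\end{theorem}

Assumption~\ref{as:growth} ensures that a choice of $k$ as in (b) exists. The next result gives the whole tradeoff for two sites. Let $\mathcal R(B)$ be the infimum of $\sup_{P\in\cP(s)}\E|\thh-\theta|$ over protocols in layout (i) with at most $B$ bits.

\begin{theorem}[Minimax rate with two sites]\label{thm:rate}
Let Assumption~\ref{as:growth} and the conditions of Theorem~\ref{thm:lower} hold. For $CsL\le B\le s^2$,
\[
\frac{c}{\log^2N}\sqrt{\frac sN}\,B^{-1/4}\ \le\ \mathcal R(B)\ \le\ CL^{7/4}\sqrt{\frac sN}\,B^{-1/4}.
\]
The upper bound is attained in polynomial time.
\end{theorem}

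Call preliminary fits \emph{accurate} if every coefficient vector has $O(s)$ nonzero entries, and those of the correct models have Euclidean error $O(\delta)$.

\begin{theorem}[Memory]\label{thm:memory}\leavevmode
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:lower} applies, with $B=2rb+1$, to every algorithm that makes $r$ passes with $b$ bits of memory.
\item[(b)] Under the conditions of Theorem~\ref{thm:upper}, let $d\le N/L^3$, and let accurate fits independent of the sample be given. A one-pass algorithm with $O(sL+kL^2)$ bits satisfies parts (a) and (b) of that theorem. Without given fits, $O(dL)$ further bits suffice.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\caption{Bits for root-$N$ inference, up to logarithmic factors, under the conditions of Theorems~\ref{thm:lower} and~\ref{thm:upper}.}
\begin{tabular}{lccc}
\toprule
&All models correct&\multicolumn{2}{c}{One correct model per exposure}\\
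Layout&Sufficient&Necessary&Sufficient\\
\midrule
Two sites&$s$&$s^2$&$s^2$\\
Stagewise sites&$s$&$s^2$&$s^2$\\
One pass, fits given, $d\le N/L^3$&$s$&$s^2$&$s^2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Comparison of statistical conditions]
Theorem~\ref{thm:upper} imposes neither sparsity nor overlap on the limits of wrong fits. For $T=1$ and no budget, this kind of guarantee is due to \citet{LWW}, with fewer logarithmic factors. Our conditions do not contain all those of \citet{ZJB}. They allow unbounded data, and they allow a correct model denser than $\sqrt N$ when other limits are sparse enough.
\end{remark}

\section{Theoretical results for the nuisance estimators}\label{sec:nuis}

Assumptions \ref{as:reg}--\ref{as:growth} hold throughout this section.

\subsection{Results for the preliminary fits}

The site that can fit $\mu_t$ on its own depends on the unknown pattern of correct models. It is the site of the next correct OR model, or site $T+1$ if there is none. This is why every later site proposes a candidate in \eqref{eq:cand}.

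\begin{proposition}\label{prop:fit}
Step 1 of Algorithm~\ref{alg} exchanges $O(sL)$ bits. With probability at least $1-1/(2N)$, its fits are accurate.
\end{proposition}

\subsection{Results for the corrections}

The next result needs no sparsity of $\xi$ or of $\Gamma^{-1}\xi$.

\begin{proposition}\label{prop:solve}
Let $1\le k\le N/L^3$, $\Gamma\in\{\Gamma_t,\Omega_t\}$, and $\xi=\sum_j\E(f_jX_t)$ with $\|f_j\|_{\psi_2}\le K$ for a constant $K$. Let $\eta$ be small enough, and let $C_1$ be large enough in terms of $K$. With probability at least $1-N^{-2}$, the routine $\mathrm{Solve}$ stops after $O(L)$ steps, each summand in \eqref{eq:z0} has $O(k)$ nonzero entries, and
\[
\|\widetilde a\|_0\le CkL,\qquad \|\widetilde a\|_2\le C_3\|\xi\|_2,\qquad \|\xi-\Gamma\widetilde a\|_\infty\le Ck^{-1/2}.
\]
The constant $C_3$ does not depend on $K$, $C_1$ or $C_2$.
\end{proposition}

\section{Discussion}

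In the regime studied here, protection against a wrong model does not change the root-$N$ rate, but it squares the size of the summaries that an analysis must keep. The reason is that weak coefficients of the correct model cannot be located. The analysis must therefore account for every direction in which the wrong model errs by more than about $1/s$, and there can be $s^2$ of them.

Several questions remain open. The logarithmic factors do not match. For stagewise sites we have found the root-$N$ threshold, but below it our bounds scale as $\sqrt{s/N}B^{-1/4}$ and $s/\sqrt{NB}$, and we do not know which is sharp for $T\ge2$. Without given fits, the memory bounds match only when $d$ is close to $s^2$. The lower bound uses a wrong OR model, and makes no claim about the submodel in which all OR models are correct. Finally, the estimator is designed to establish rates. Its tuning uses $s$ and $c_0$, and we have not studied it numerically.

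\section*{Supplementary Material}
Section~\ref{app:not} fixes conventions, and Section~\ref{app:lem} states auxiliary lemmas. Section~\ref{app:main} proves the results of Sections~\ref{sec:main} and~\ref{sec:nuis}. Section~\ref{app:aux} proves the lemmas, except for one published inequality.

\clearpage
\appendix
\begin{center}\bf SUPPLEMENTARY MATERIAL\end{center}

\section{Notation}\label{app:not}

Constants $c,C>0$ depend only on $(T,c_0)$ and on constants in the hypotheses at hand. They may change between lines. In the upper bounds, $\E$ integrates over a new record with the fits held fixed, unless stated otherwise. For a function $f$ of $H_t$, put $\|f\|^2=\E(R_{t-1}f^2)$.

Assumption~\ref{as:reg} gives $\|\E(fX_t)\|_2\le C(\E f^2)^{1/2}$ for every $f$. If $\|f\|_{\psi_2}\le K$, then each coordinate of $fX_t$ has sub-Gaussian norm at most $K$. Hence, with probability at least $1-d(Nd)^{-3}$,
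\begin{equation}\label{eq:conc}
\|(\widehat\E-\E)(fX_t)\|_\infty\le CK\lambda.
\end{equation}
We use this $O(L)$ times, always conditionally on earlier batches.

Stored and transmitted numbers are rounded toward zero to multiples of $(Nd)^{-10}$. A number and its index then take $O(L)$ bits, and the rounding errors are absorbed in every bound below. If a message would exceed its allotted length, or a routine its allotted number of steps, the protocol reports zero.

For probability mass functions, $\Hel^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Total variation is at most $\Hel$, and $\Hel^2$ is at most the Kullback--Leibler divergence $\mathrm{KL}$. Let $Q_a$ be the law on $\{-1,1\}$ with $Q_a(x)=e^{ax}/(2\cosh a)$. Its mean is $\tanh a$. The point mass at $a$ is written $[a]$.

\section{Auxiliary lemmas}\label{app:lem}

\begin{lemma}[\citealp{HLPS}]\label{lem:hlps}
Let $(U_j,Z_j)_{j\le p}$ be independent pairs of uniform signs with correlation $\kappa$. Two parties, holding $U$ and $Z$, run a randomized interactive protocol with at most $B$ bits. Let $P_\kappa$ be the joint law of $U$ and the transcript. Then $\mathrm{KL}(P_\kappa\,\|\,P_0)\le\kappa^2B$.
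\end{lemma}

\begin{lemma}[\citealp{Jayram}]\label{lem:cut}
For $I\subseteq\{1,\dots,J\}$, let $\Pi_I$ be probability mass functions on a finite set, of the form $\Pi_I=f_0\prod_{i\in I}f_i^+\prod_{i\notin I}f_i^-$ with nonnegative factors. Then
\[
\Hel^2(\Pi_\emptyset,\Pi_{\{1,\dots,J\}})\le4\sum_{i=1}^J\Hel^2(\Pi_\emptyset,\Pi_{\{i\}}).
\]
\end{lemma}

The next lemma lets a coefficient that is usually zero imitate one that is never zero.

\begin{lemma}\label{lem:match}
Let $M\ge1$ be an integer and $0<q\le1$. Put $h=1/(4M\sqrt N)$ and $\rho=qh/(4M)$, and let
\[
\nu_0=(1-q)[0]+\frac q{2M}\sum_{0<|i|\le M}[ih].
\]
There are laws $\nu_\pm$ on $\{|a|\le1/(2\sqrt N)\}$, with means $\pm\rho$ and $\nu_\pm(\{0\})\ge1-q$, such that for all $n\le N$,
\[
\mathrm{TV}\Big(\int Q_a^{\otimes n}\,\nu_\pm(da),\ \int Q_{a\pm\rho}^{\otimes n}\,\nu_0(da)\Big)\le2e\,4^{-M}.
\]
\end{lemma}

The next lemma generates a column of data from a single bit. It is similar to a device of \citet{MW}.

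\begin{lemma}\label{lem:bit}
Let $M=\lceil\log N\rceil$, $1\le n\le N$, $w\in\R$, and $\rho>0$, with $\kappa=8\rho\sqrt{nM}\le1$. There is a Markov kernel that maps a sign with mean $\pm\kappa$ to a law within total variation $2N^{-4}$ of $Q_{w\pm\rho}^{\otimes n}$, for both choices of sign.
\end{lemma}

The remaining lemmas serve the upper bounds. The first is an observation of \citet{Donoho}.

\begin{lemma}\label{lem:soft}
If $\|\bar z-z\|_\infty\le\tau$ and $z'=\cS_{2\tau}(\bar z)$, then
\[
\|z'\|_2\le\|z\|_2,\qquad \|z'-z\|_\infty\le3\tau,\qquad \|z'\|_0\le\|z\|_2^2/\tau^2.
\]
\end{lemma}

\begin{lemma}\label{lem:iht}
Let Assumptions \ref{as:reg} and \ref{as:growth} hold. Suppose that $0\le\omega\le C$, $|Z|\le C$, $\E(\omega X_tX_t^\top)\succeq cI$, $|\ell(0)|\le1$, and $c\le\ell'\le1$. Let $v_*$ be $s$-sparse, with $\|v_*\|_2\le C$ and
\[
\big\|\E[\omega\{Z-\ell(X_t^\top v_*)\}X_t]\big\|_2\le K\delta.
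\]
For small enough $\eta$ and large enough $C_0$, not depending on $K$, the output of $\mathrm{Fit}_t(\omega,Z,\ell)$ is within $C(1+K)\delta$ of $v_*$ with probability at least $1-N^{-2}$.
\end{lemma}

\begin{lemma}\label{lem:pseudo}
Let Assumptions \ref{as:reg}--\ref{as:growth} hold. For large $N$, clipping does not change an accurate fit of a correct model. If the fits at all times after $t$ are accurate, then $e_t=\E(\psi_{t+1}\mid H_t,R_t=1)-\mu_t$ satisfies $\|e_t\|\le C\delta$.
\end{lemma}

\section{Proofs of the main results}\label{app:main}

\subsection{Proofs of the results in Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Set $M=\lceil\log N\rceil$, $p=\lceil s\sqrt B\rceil$, and $q=s/(4p)$. Then $s\le p\le\min(d-2,N)$. In Lemma~\ref{lem:match} these choices give
\begin{equation}\label{eq:rho}
\rho=\frac{s}{64pM^2\sqrt N}\le\frac1{64M^2\sqrt{NB}}.
\end{equation}
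All $o(1)$ terms below are uniform in $s$, $d$, $B$ and the protocol. We call a unit \emph{treated} if $A_1=1$, and a \emph{control} otherwise.

\medskip\noindent\textbf{Step 1.} We construct a family of laws, indexed by $u\in\{-1,1\}^p$ and $v\in\R^p$. Extend both vectors by zeros to $\R^{d-1}$. Let $A_1$ be a fair coin and $X_1=(1,x)$. For treated units, $x$ is uniform on $\{-1,1\}^{d-1}$. For controls, $x\sim\bigotimes_jQ_{v_j}$.

A treated unit receives a sign $S$ with
\[
\E(S\mid x)=\tfrac12\sin(u^\top x/\sqrt p).
\]
For $t\ge2$, while the record continues, $X_t$ is $X_1$ with its last coordinate replaced by $S$, and $A_t$ is an independent fair coin. Finally, $Y=(S+\varepsilon)/2$ for an independent uniform sign $\varepsilon$. Then $\pi_t=1/2$ and $\mu_t=S/2$ for $t\ge2$, while
\[
\pi_1=g\Big(\sum_j\log\cosh v_j-v^\top x\Big),\qquad \mu_1=\tfrac14\sin(u^\top x/\sqrt p).
\]

Suppose that $\|v\|_0\le s-1$ and $\|v\|_\infty\le1/(2\sqrt N)$. Then $\gamma_1$ is $s$-sparse, $\|\gamma_1\|_2\le\sqrt{s/N}$, and $\|\gamma_1\|_1\le1$. So overlap holds, and the density of $x$ relative to the uniform law lies in $[1/2,2]$. Since also $|S|=1$ and $\mathrm{Var}(S\mid x)\ge3/4$, the moment conditions of Assumption~\ref{as:reg} hold for small $c_0$. The law therefore belongs to the subfamily in the theorem.

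\medskip\noindent\textbf{Step 2.} We define two priors that separate $\theta$. For $\varsigma\in\{-1,1\}$, draw $u$ uniformly, draw $y_1,\dots,y_p$ independently from $\nu_\varsigma$, and put $v_j=u_jy_j$. The count $\|v\|_0$ has mean and variance at most $s/4$. The sum $\sum_jy_j$ has mean $\varsigma p\rho$ and variance at most $s/(16N)$. Because $M^4/s\to0$, Chebyshev's inequality shows that
\begin{equation}\label{eq:good}
\|v\|_0\le s-1,\qquad \Big|\sum_jy_j-\varsigma p\rho\Big|\le p\rho/2
\end{equation}
with probability $1-o(1)$.

Put $\alpha=p^{-1/2}$. The function $\mu_1$ has mean zero among treated units. Among controls, the signs $u_jx_j$ are independent with means $\tanh y_j$. Therefore
\[
\theta=\frac18\,\mathrm{Im}\prod_{j=1}^p(\cos\alpha+\mathrm i\,\sin\alpha\tanh y_j).
\]
The product has modulus at least $\cos^p\alpha\ge1/2$. On the event \eqref{eq:good}, its argument is
\[
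\sum_j\arctan(\tan\alpha\tanh y_j)=\tan\alpha\Big\{\sum_jy_j+O(sN^{-3/2})\Big\}.
\]
Here $sN^{-3/2}=o(p\rho)$ and $p\rho=o(1)$. Hence, on \eqref{eq:good},
\begin{equation}\label{eq:sep}
\varsigma\theta\ge c\rho\sqrt p\ge\frac{c}{\log^2N}\sqrt{\frac sN}\,B^{-1/4}.
\end{equation}
It now suffices to prove that the probability of $\{\thh>0\}$ differs by $o(1)$ between the two priors. Indeed, under one of them $\varsigma\thh\le0$ then has probability at least $1/2-o(1)$. Intersecting with \eqref{eq:good} and using \eqref{eq:sep} gives the theorem.

\medskip\noindent\textbf{Step 3.} We reduce the data to correlated bits. Reveal to all sites the treatments, the signs $\varepsilon$, the baseline covariates of treated units, and the coordinates of $x$ beyond the $p$th for controls. These variables are independent of $(u,v)$, with a law that does not involve $\varsigma$. Condition on them and on the shared random numbers.

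Number the sites that hold controls $1,\dots,J$. Let site $i$ hold $n_i\ge1$ of them, so that $\sum_in_i\le N$. Merge all other sites into a party $0$, and give it $u$. This party generates the signs $S$ and sends each site those that it needs to reconstruct its data. We also let the reporting site announce whether $\thh>0$ to party $0$. By the definition of load, each site $i\ge1$ now exchanges at most $B+1$ bits.

The only remaining data are the first $p$ columns of the controls' covariates. Given $u$, the columns are independent. By Lemma~\ref{lem:match}, at a total variation cost of $2ep4^{-M}=o(1)$, we may replace each $y_j$ by $y_j^0+\varsigma\rho$, where $y_j^0\sim\nu_0$. Then
\[
v_j=w_j+\varsigma\rho u_j,\qquad w_j=u_jy_j^0.
\]
Since $\nu_0$ is symmetric, $w$ is independent of $u$, and its law does not involve $\varsigma$. Reveal $w$ as well, and condition on it.

Given $u$, column $j$ at site $i$ now has law $Q_{w_j+\varsigma\rho u_j}^{\otimes n_i}$, independently over $(i,j)$. Let $\kappa_i=8\rho\sqrt{n_iM}$. By \eqref{eq:rho},
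\begin{equation}\label{eq:kappa}
\sum_i\kappa_i^2\le\frac1{64BM^3}.
\end{equation}
By Lemma~\ref{lem:bit}, at a further cost of $2pJN^{-4}=o(1)$, site $i$ may generate its columns from signs $Z_i=(Z_{i1},\dots,Z_{ip})$. These signs are independent given $u$, with $\E(Z_{ij}\mid u)=\varsigma\kappa_iu_j$.

\medskip\noindent\textbf{Step 4.} We bound the information in the messages. For $I\subseteq\{1,\dots,J\}$, let $\Pi_I$ be the joint law of $u$, all messages and the announcement, when the sites in $I$ use $\varsigma=1$ and the others use $\varsigma=-1$. Given $u$, the parties have independent inputs and private random numbers. A given transcript occurs exactly when each party, on receiving its prescribed messages, sends its prescribed messages. So $\Pi_I$ has the product form of Lemma~\ref{lem:cut}.

Fix $i$, and regard all parties other than site $i$ as one. This party holds $u$ and generates its other inputs with $\varsigma=-1$. It runs a protocol of at most $B+1$ bits with site $i$, which holds $Z_i$. Given $u$ and their transcript, the law of the remaining messages does not depend on $Z_i$. Apply Lemma~\ref{lem:hlps} with correlations $\kappa_i$ and $-\kappa_i$, and use the triangle inequality through correlation zero. This gives
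\[
\Hel^2(\Pi_\emptyset,\Pi_{\{i\}})\le4\kappa_i^2(B+1).
\]
Lemma~\ref{lem:cut} and \eqref{eq:kappa} now yield
\[
\Hel^2(\Pi_\emptyset,\Pi_{\{1,\dots,J\}})\le16(B+1)\sum_i\kappa_i^2\le\frac1{2M^3}.
\]
This bound holds for every value of the revealed variables. Averaging over them, and adding the costs from Step 3, proves the claim at the end of Step 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We work on the event of Proposition~\ref{prop:fit} and the events of Proposition~\ref{prop:solve} for the $2T$ calls. Together they have probability at least $1-1/N$. Note that $\lambda\le k^{-1/2}$, so $\delta^2\le s\lambda k^{-1/2}$.

\medskip\noindent\textbf{Step 1.} We bound the corrections. The functions $\psi_t$, $\muh_t$, $\dot\pi_t$ and $1/\pih_t$ are bounded. Suppose that $\|W_{t-1}\|_{\psi_2}\le C$. By Remark~\ref{rem:local}, Proposition~\ref{prop:solve} applies to $\xi_t$ and $\zeta_t$. It gives $\|a_t\|_2+\|c_t\|_2\le C$, and hence $\|W_t\|_{\psi_2}\le C$. By induction these bounds hold for all $t$. Their constants do not involve $C_1$ or $C_2$, so one choice of $C_1$ serves all calls.

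Let $\Delta$ have $O(s)$ nonzero entries and $\|\Delta\|_2\le C\delta$, so that $\|\Delta\|_1\le Cs\lambda$. The last rule of $\mathrm{Solve}$ changes its output by at most $C_2\delta$ in Euclidean norm. Therefore
\begin{equation}\label{eq:resid}
|\Delta^\top(\xi_t-\Gamma_ta_t)|+|\Delta^\top(\zeta_t-\Omega_tc_t)|\le C(s\lambda k^{-1/2}+\delta^2)\le Cs\lambda k^{-1/2}.
\end{equation}

\medskip\noindent\textbf{Step 2.} We decompose the bias. The definitions give
\[
W_{t-1}\psi_t+R_t(\psi_{t+1}-\muh_t)X_t^\top a_t=(W_{t-1}-W_t)\muh_t+W_t\psi_{t+1}.
\]
Summing over $t$ turns \eqref{eq:score} into
\begin{equation}\label{eq:phi}
\varphi=W_TY+\sum_t(W_{t-1}-W_t)\muh_t+\sum_t(A_t-\pih_t)X_t^\top c_t.
\end{equation}
Since $W_t$ is $R_t$ times a function of $H_t$, we have $\E\{W_t(\mu_{t+1}-\mu_t)\}=0$. Hence $\theta=\E\{W_TY+\sum_t(W_{t-1}-W_t)\mu_t\}$, and $\E\varphi-\theta=\sum_t\cB_t$, where
\[
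\cB_t=\E\{(W_{t-1}-W_t)(\muh_t-\mu_t)\}+\E\{(\pi_t-\pih_t)X_t^\top c_t\}.
\]

\medskip\noindent\textbf{Step 3.} We bound $\cB_t$. By Step 1, $\E(W_{t-1}v^\top X_t)^2\le C\|v\|_2^2$ for all $v$.

First suppose that the OR model at time $t$ is correct. The Cauchy--Schwarz inequality and Lemma~\ref{lem:pseudo} give
\[
\|\zeta_t\|_2\le C\|\muh_t-\mu_t-e_t\|\le C\delta.
\]
This constant does not involve $C_2$. For $C_2$ large enough, Proposition~\ref{prop:solve} therefore implies $c_t=0$. Since clipping is inactive,
\begin{equation}\label{eq:BOR}
\cB_t=(\bh_t-\beta_t)^\top(\xi_t-\Gamma_ta_t).
\end{equation}

Next suppose that the PS model at time $t$ is correct. Then $\|\xi_t\|_2\le C\|\pih_t-\pi_t\|\le C\delta$, so $a_t=0$ in the same way. Thus
\[
\cB_t=\E\Big[(\pih_t-\pi_t)\big\{W_{t-1}(\muh_t-\mu_t)/\pih_t-X_t^\top c_t\big\}\Big].
\]
Put $D=X_t^\top(\gh_t-\gamma_t)$. The derivative of $\bar g$ is Lipschitz and $\pi_t/\pih_t=1+O(|D|)$. Hence
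\[
\pih_t-\pi_t=(\pi_t/\pih_t)\dot\pi_tD+O(D^2).
\]
By H\"older's inequality, the $O(D^2)$ term contributes at most $C(1+\|c_t\|_2)\delta^2$. In the main term we may replace $\pi_t$ by $A_t$. Replacing $\mu_t$ by $\psi_{t+1}$ then costs at most $C\|W_{t-1}D\|\,\|e_t\|\le C\delta^2$. We obtain
\begin{equation}\label{eq:BPS}
\cB_t=(\gh_t-\gamma_t)^\top(\zeta_t-\Omega_tc_t)+O\{(1+\|c_t\|_2)\delta^2\}.
\end{equation}
One of the two cases holds at each time. With \eqref{eq:resid}, this proves (a).

\medskip\noindent\textbf{Step 4.} We prove (b). Because $X_t$ has an intercept, $\E(W_{t-1}-W_t)$ is the first coordinate of $\xi_t-\Gamma_ta_t$. This is $O(k^{-1/2}+\delta)=o(1)$, so $\E W_T=1+o(1)$. In \eqref{eq:phi}, the outcome enters only through $W_TY$. Hence
\[
\mathrm{Var}(\varphi)\ge c_0\E W_T^2\ge c_0/2.
\]
By Step 1, $\|\varphi\|_{\psi_2}\le C$. Conditionally on the training data, the Berry--Esseen theorem applies to the evaluation mean with uniform constants. Chebyshev's inequality gives $\widehat\sigma^2/\mathrm{Var}(\varphi)\to1$ in probability. By (a), the bias is $o(N^{-1/2})$. Since $N'/N\to1$, part (b) follows.

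\medskip\noindent\textbf{Step 5.} We prove (c) and count bits. If all models are correct, Step 3 shows that $a_t=c_t=0$ for all $t$. Then $\varphi=\psi_1$, and
\[
|\cB_t|\le C\|\pih_t-\pi_t\|\,\|\muh_t-\mu_t\|\le C\delta^2=o(N^{-1/2}).
\]
Let $\psi^*$ be $\psi_1$ with the true nuisance functions. Then $\psi^*-\theta$ is the efficient influence function \citep{BR}, and its variance is at least $c_0$. Since $\E(\psi_1-\psi^*)^2\le C\delta^2$, the evaluation means of $\psi_1$ and $\psi^*$ differ by $o_p(N^{-1/2})$. This proves (c).

Step 1 of the algorithm uses $O(sL)$ bits. Step 2 sends $O(1)$ vectors with $O(kL)$ nonzero entries each. Step 3 sends $O(L)$ numbers. The running time is clearly polynomial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The lower bound follows from Theorem~\ref{thm:lower}. For the upper bound, let $m=\lfloor cB/L\rfloor\ge1$ and $k=\lceil s\sqrt m\rceil$. Then $m\le k\le s^2\le N/L^3$.

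After Step 1 of Algorithm~\ref{alg}, the baseline site computes $a_1$ and the follow-up site computes $c_1$, without communicating. Each then sends a random sparsification of its vector, by the sampling scheme of \citet{CHW}. For $a\ne0$, draw $j_1,\dots,j_m$ independently with probabilities $a_j^2/\|a\|_2^2$, and put
\[
a^\circ=\frac{\|a\|_2^2}{m}\sum_{l=1}^m\frac{\mathbf e_{j_l}}{a_{j_l}},
\]
where $\mathbf e_j$ is the $j$th coordinate vector. Put $0^\circ=0$. Over the sampling, $a^\circ$ has mean $a$, and for every fixed $v$,
\begin{equation}\label{eq:sample}
\E\{v^\top(a^\circ-a)\}^2\le\frac{\|a\|_2^2\|v\|_2^2}{m},\qquad \E\|a^\circ\|_2^2\le\|a\|_2^2\Big(1+\frac{\|a\|_0}{m}\Big).
\end{equation}

Use $a_1^\circ$ and $c_1^\circ$ in place of $a_1$ and $c_1$ from now on, and set $\Lambda=1+\|a_1^\circ\|_2+\|c_1^\circ\|_2$. For $t\ge2$, the follow-up site computes
\[
a_t=\Lambda\,\mathrm{Solve}(\Gamma_t,\xi_t/\Lambda),\qquad c_t=\Lambda\,\mathrm{Solve}(\Omega_t,\zeta_t/\Lambda),
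\]
with $\lfloor N/L^3\rfloor$ in place of $k$. This needs no communication. Report the evaluation mean of $\varphi$, clipped to $[-1,1]$. The protocol uses $O(sL+mL)$ bits, which is at most $B$ for suitable constants.

Since $\|W_1/\Lambda\|_{\psi_2}\le C$, Steps 1 and 3 of the preceding proof apply at times $t\ge2$ after division by $\Lambda$. Outside an event of probability $1/N$, they give $\|\varphi\|_{\psi_2}\le C\Lambda$ and $|\cB_t|\le C\Lambda\delta^2$ for $t\ge2$. At time one, \eqref{eq:BOR} or \eqref{eq:BPS} holds with the sampled vectors. By \eqref{eq:resid} and \eqref{eq:sample}, its inner product has expected absolute value at most $C(s\lambda k^{-1/2}+\delta m^{-1/2})$. Also, $\E\Lambda\le C\sqrt{kL/m}$ and $\delta^2=o(N^{-1/2})$. Taking all expectations,
\[
\E|\thh-\theta|\le C\Big(\frac{s\lambda}{\sqrt k}+\frac{\delta}{\sqrt m}+\sqrt{\frac{kL}{mN}}+\frac1N\Big)\le C\lambda\sqrt s\,m^{-1/4}\le CL^{7/4}\sqrt{\frac sN}\,B^{-1/4}.\qedhere
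\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:memory}]
For (a), make each record a site. In each pass, a site receives the memory state and sends the updated state to the next site. The load is at most $2rb+1$.

For (b), run Steps 2 and 3 of Algorithm~\ref{alg} on consecutive batches. Only the averages in \eqref{eq:z0} and \eqref{eq:zl} need to be changed. Split the coordinates into $\lceil d/k\rceil$ groups of size at most $k$, and split the batch evenly into as many parts. Estimate each group on its own part, threshold it, and keep only the nonzero entries.

Because $d,k\le N/L^3$, each part has at least $ckL$ records. Hence \eqref{eq:conc} holds with $k^{-1/2}$ in place of $\lambda$, and this is all that the proof of Proposition~\ref{prop:solve} uses. The proof of Theorem~\ref{thm:upper} is then unchanged. The memory holds $O(s+kL)$ numbers at any time. If fits are not given, Step 1 can be run first on consecutive batches, while storing $O(1)$ vectors in $\R^d$.
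\end{proof}

\subsection{Proofs of the results in Section \ref{sec:nuis}}

\begin{proof}[Proof of Proposition \ref{prop:fit}]
The sites exchange $O(1)$ vectors with $O(s)$ nonzero entries, and $O(1)$ partial sums. This gives the bit count. A correct model has a bounded linear predictor, so its coefficient vector has bounded norm by Assumption~\ref{as:reg}. If the PS model at time $t$ is correct, then $\pi_t=\bar g(X_t^\top\gamma_t)$, and Lemma~\ref{lem:iht} applies with $K=0$.

For the OR fits we use backward induction. Suppose that the OR model at time $t$ is correct and that all later fits are accurate. Let $j>t$ be the next time with a correct OR model, or $j=T+1$ if there is none. By Assumption~\ref{as:mis}, the PS models at times $t<l<j$ are correct. With $\omega^*=R_{j-1}\prod_{t<l<j}\pi_l^{-1}$, iterated conditioning gives
\[
\E\{\omega^*(\mu_j-\mu_t)X_t\}=0.
\]
Replacing $\omega^*$ by $\omega_{tj}$ and $\mu_j$ by $\muh_j$ changes this vector by at most $C\delta$ in Euclidean norm. Overlap gives $\E(\omega_{tj}X_tX_t^\top)\succeq cI$. By Lemma~\ref{lem:iht}, the candidate $v$ of site $j$ satisfies $\|v-\beta_t\|_2\le C\delta$.

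At any $v'$, the population selection criterion equals a constant plus
\[
(v'-\beta_t)^\top\Gamma_t(v'-\beta_t)-2\E(R_te_tX_t^\top v').
\]
The difference of the losses at two candidates $v,v'$ is sub-exponential, with norm at most $C\|v-v'\|_2$. By Bernstein's inequality, with probability at least $1-N^{-2}$, every such difference is estimated to within $C\lambda\|v-v'\|_2$. Comparing $\bh_t$ with $v$, and using Lemma~\ref{lem:pseudo}, we get
\[
c\|\bh_t-\beta_t\|_2^2\le C\delta^2+C(\delta+\lambda)\big(\|\bh_t-\beta_t\|_2+C\delta\big).
\]
Thus $\|\bh_t-\beta_t\|_2\le C\delta$. A union bound completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:solve}]
The eigenvalues of $\Gamma$ lie between two positive constants. So for small $\eta$ we have $\|I-\eta\Gamma\|_{\mathrm{op}}\le1-c$. By \eqref{eq:conc}, for large $C_1$, each average in \eqref{eq:z0} has maximum-norm error at most $\epsilon$. Likewise, the argument of $\cS$ in \eqref{eq:zl} is within $\epsilon\|z_l\|_2$ of $(I-\eta\Gamma)z_l$. These bounds hold for the first $O(L)$ steps with probability at least $1-N^{-2}$.

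By Lemma~\ref{lem:soft}, each summand in \eqref{eq:z0} has $O(k)$ nonzero entries, and their sum is within $3(T+1)\epsilon$ of $\xi$. A second application gives $\|z_0\|_2\le\|\xi\|_2$, $\|z_0-\xi\|_\infty\le C\epsilon$, and $\|z_0\|_0\le Ck$. The same lemma gives
\[
z_{l+1}=(I-\eta\Gamma)z_l+n_l,\qquad \|n_l\|_\infty\le3\epsilon\|z_l\|_2,
\]
together with $\|z_{l+1}\|_2\le(1-c)\|z_l\|_2$ and $\|z_{l+1}\|_0\le\epsilon^{-2}$. Hence $l_*=O(L)$, $\|\widetilde a\|_0\le CkL$, and $\sum_l\|z_l\|_2\le\|\xi\|_2/c$. The last bound gives $C_3=\eta/c$. Summing the recursion yields
\[
z_0-\Gamma\widetilde a=z_{l_*}-\sum_{l<l_*}n_l,
\]
whose maximum norm is at most $1/N+C\epsilon$.
\end{proof}

\section{Proofs of the auxiliary lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
Add indices with $f_i^\pm=1$ so that $J$ is a power of two. Put $V_I=\sqrt{\Pi_I}-\sqrt{\Pi_\emptyset}$. For disjoint $I$ and $I'$ we have $\Pi_I\Pi_{I'}=\Pi_\emptyset\Pi_{I\cup I'}$, and so $\|V_I-V_{I'}\|_2=\|V_{I\cup I'}\|_2$. For a partition into an even number $n$ of blocks,
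\[
\sum_{i<j}\|V_{I_i}-V_{I_j}\|_2^2\le n\sum_i\|V_{I_i}\|_2^2.
\]
A uniformly random pairing of the blocks contains each pair with probability $1/(n-1)$. So some pairing merges the blocks while multiplying $\sum_i\|V_{I_i}\|_2^2$ by at most $n/(n-1)$. Start from singletons and repeat. The total factor is at most $\prod_{l\ge1}(1-2^{-l})^{-1}<4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:match}]
Let $\ell_i$, $|i|\le M$, be the Lagrange basis polynomials for the nodes $-M,\dots,M$, evaluated at $y=-\rho/h=-q/(4M)$. Every polynomial $f$ of degree at most $2M$ satisfies $f(0)=\sum_i\ell_if(\rho+ih)$. We have $\ell_0=\prod_{j=1}^M(1-y^2/j^2)\in(0,1]$, and for $i\ne0$,
\[
\frac{|\ell_i|}{\ell_0}=\frac{|y|}{|y-i|}\,\frac{(M!)^2}{(M+i)!\,(M-i)!}\le2|y|=\frac q{2M}.
\]
Hence the measure
\[
\nu_+=\frac{1-q}{\ell_0}[0]+\sum_{0<|i|\le M}\Big\{\frac q{2M}-\frac{(1-q)\ell_i}{\ell_0}\Big\}[\rho+ih]
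\]
is nonnegative, and $\int f\,d\nu_+=\int f(a+\rho)\,\nu_0(da)$ for all such $f$. In particular, $\nu_+$ has mass one and mean $\rho$. Let $\nu_-$ be its reflection.

For an event $E$, extend $F(a)=Q_a^{\otimes n}(E)$ to complex $a$ with $|a|\le N^{-1/2}$. There,
\[
|Q_a(1)|+|Q_a(-1)|=\frac{\cosh(\mathrm{Re}\,a)}{|\cosh a|}\le\frac1{\cos(\mathrm{Im}\,a)}\le e^{1/N}.
\]
So $F$ is analytic and $|F|\le e$. By Cauchy's estimates, on $|a|\le1/(2\sqrt N)$ it is within $e4^{-M}$ of its Taylor polynomial of degree $2M$. Both mixing laws are supported there, and they give this polynomial the same integral.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bit}]
Let $P^\pm=Q_{w\pm\rho}^{\otimes n}$ and $\bar P=(P^++P^-)/2$. Then $P^\pm=(1\pm f)\bar P$, where
\[
f(x)=\tanh\Big\{\rho\sum_{l=1}^n(x_l-\tanh w_*)\Big\}
\]
for some $w_*\in[w-\rho,w+\rho]$, by the mean value theorem. Under either law, $\E x_l$ is within $2\rho$ of $\tanh w_*$. By Hoeffding's inequality, with $\bar P$-probability at least $1-2N^{-4}$,
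\[
|f|\le\rho(\sqrt{8nM}+2n\rho)\le\kappa/2.
\]
Let $\bar f$ be $f$ clipped to $[-\kappa/2,\kappa/2]$ and then centered under $\bar P$. Then $|\bar f|\le\kappa$, and $\E_{\bar P}|f-\bar f|\le4N^{-4}$ because $\E_{\bar P}f=0$. Map the sign $z$ to the probability law $(1+z\bar f/\kappa)\bar P$. A sign with mean $\pm\kappa$ then produces $(1\pm\bar f)\bar P$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:soft}]
If $z_j'\ne0$, then $|z_j|>\tau$ and $|z_j'|=|\bar z_j|-2\tau\le|z_j|$. Also, $|z_j'-\bar z_j|\le2\tau$ for all $j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:iht}]
Let $v$ be the current iterate. By the mean value theorem, the vector formed before thresholding is
\[
w=v_*+(I-\eta\Sigma)(v-v_*)+n_2+n_\infty.
\]
Here $\Sigma$ is symmetric with eigenvalues between two positive constants, $\|n_2\|_2\le\eta K\delta$, and $\|n_\infty\|_\infty\le C\lambda$ by \eqref{eq:conc}. Choose $\eta$ so that $\|I-\eta\Sigma\|_{\mathrm{op}}\le1-c$.

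Let $s'=\lceil C_0s\rceil$. Write $S$ for the support of $v_*$, $S'$ for the retained coordinates, and $f$ for the restriction of $w-v_*$ to $S\cup S'$. Then
\[
\|f\|_2\le(1-c)\|v-v_*\|_2+C(1+K)\delta,\qquad w_{S'}-v_*=f-w_{S\setminus S'}.
\]
If $S\setminus S'$ is nonempty, then $S'\setminus S$ has at least $s'-s$ elements. On that set $w=f$, and its entries are at least as large as the discarded ones. Hence $\|w_{S\setminus S'}\|_2\le\sqrt{s/(s'-s)}\,\|f\|_2$.

Choose $C_0\ge\|v_*\|_2$ so large that $\{1+\sqrt{s/(s'-s)}\}(1-c)\le1-c/2$. Projection onto the ball does not increase the distance to $v_*$. So each step multiplies the error by at most $1-c/2$ and adds at most $C(1+K)\delta$. For large $C_0$, the result follows after $\lceil C_0L\rceil$ steps.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pseudo}]
An accurate fit of a correct model has $\ell_1$ error at most $Cs\lambda=o(1)$. Since $\|X_t\|_\infty\le1$, clipping is inactive. Next, $e_T=0$, and direct calculation gives
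\[
\E(\psi_j\mid H_j,R_{j-1}=1)-\mu_j=(1-\pi_j/\pih_j)(\muh_j-\mu_j)+(\pi_j/\pih_j)e_j.
\]
For $j>t$, both factors of the first product are bounded, and one of them has norm at most $C\delta$. The function $e_{j-1}$ is the conditional mean of this display given $H_{j-1}$ and $R_{j-1}=1$. Jensen's inequality and overlap give $\|e_{j-1}\|\le C(\delta+\|e_j\|)$. Backward induction completes the proof.
\end{proof}

\end{document}
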